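# Depth Adds Only One Dimension: Square-Root Norm Dependence in Bounded-Width ReLU Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

How much statistical complexity can depth add to a network whose width and weight norms are both bounded? We study scalar-valued feedforward ReLU networks on the unit ball of $\mathbb R^d$ with width $w$, arbitrary depth, and gain at most $\kappa$. The gain is the product of the Frobenius norms of the layers, or of their second-order variation costs. After centering, this class has sup-norm metric entropy at most
$$C\Big(\sqrt{\kappa/\varepsilon}+w(w+d)\log^3(2wd)\Big)$$
with a universal constant $C$. Parameter counting gives bounds that grow with the depth, and size-independent bounds are at least quadratic in $\kappa/\varepsilon$. Our bound is optimal up to the logarithmic factor when $d\ge w\ge4$ and $\kappa/\varepsilon\ge4w\sqrt d$. For fixed $w\ge4$, uniform design, and Gaussian noise of level at least $\kappa$, the minimax risk decays as $n^{-4/5}$ in every fixed dimension, which is the univariate rate. The reason is geometric. After $O(\log^2(1/\theta))$ layers, the normalized hidden representation lies within $\theta$ of the images of finitely many line segments, and the square roots of their lengths sum to at most three.

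## 1 Introduction

There are two standard ways to bound the complexity of a deep network. The first counts parameters. At depth $L$ and width $w$, it gives a sample complexity of order at least $Lw^2$ (Bartlett et al., 2019; Ou & Bölcskei, 2026). The second measures the weights. If the Frobenius norms of the layers have product $\kappa$, then order $L(\kappa/\varepsilon)^2$ samples suffice at scale $\varepsilon$, whatever the width (Neyshabur et al., 2015; Golowich et al., 2018). A finite network trained with weight decay is subject to both restrictions, and each bound uses only one of them.

Jiang, Gao, and Cai (2026) study the two restrictions together for inputs in one dimension. They compose $L$ blocks of width $w$ whose variation costs sum to at most $A$, so that the product of the costs is at most $\kappa=(A/L)^L$. At large budgets they find a minimax risk quadratic in depth. They also show that the derivative of every such function has total variation at most $2\kappa$. The entropy is therefore $O(\sqrt{\kappa/\varepsilon})$, and the rate at small budgets is $n^{-4/5}$.

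This last conclusion appears to be special to one input variable. In dimension $d\ge2$, a single hidden layer of unbounded width already has entropy of order $(\kappa/\varepsilon)^{2d/(d+3)}$ (Siegel & Xu, 2024). Without a norm constraint, deep narrow networks can imitate wide ones (Vardi et al., 2022). One would thus expect increasing depth to recover at least the entropy of a wide layer. We ask:

> *When the width and the gain are fixed, how much entropy can depth supply? Does the answer deteriorate with the input dimension?*

The known bounds leave this open. Parameter counting diverges with the depth. A bound that ignores $w$ and $d$ cannot be smaller than order $(\kappa/\varepsilon)^2$, because linear functions attain that order in high dimension. The derivative-variation bound controls a network along each line, but every function with bounded Hessian satisfies such a bound, and those functions have entropy of order $\varepsilon^{-d/2}$.

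**Our contributions.** We show that depth supplies the entropy of one univariate function, and otherwise only logarithmic factors. The results hold both for ordinary weight decay and for the cost of Jiang et al. (2026). Inputs lie in the unit ball, outputs are scalar, and $|f(0)|\le\kappa$.

The main result bounds the entropy of the union over all depths by $C(P+\sqrt{\kappa/\varepsilon})$, where $P=w(w+d)\log^3(2wd)$ (Theorem 3.1). Up to logarithms, $P$ is the number of parameters in two layers. The two terms are added, and the coefficient of the second does not depend on $w$ or $d$. It follows that the generalization gap at margin $\gamma$ is of order at most $\big((P+\sqrt{\kappa/\gamma})/n\big)^{1/2}$ at every depth (Corollary 3.2). For example, let $d=w$, $\kappa/\gamma=w^4$, and $L\ge w^6$. Both standard bounds ask for at least order $w^8$ samples, and ours asks for $O(w^2\log^3w)$.

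Both terms are needed (Theorem 3.3). Sufficiently deep networks of width four attain $\sqrt{\kappa/\varepsilon}$. When $d\ge w\ge4$ and $\kappa/\varepsilon\ge4w\sqrt d$, one hidden layer attains $wd$. For $w\ge4$, a regular design, noise level $\sigma\ge\kappa$, and sufficiently large sample size and depth, the minimax risk is of order $\kappa^{2/5}(\sigma^2/n)^{4/5}$, with no logarithmic factor (Corollary 3.4).

The same bound limits approximation. At fixed gain, approximating the Hölder ball of smoothness $s<2d$ to a small accuracy $\varepsilon$ requires width of order $\varepsilon^{-d/(2s)}$ up to logarithms, however deep the network is (Corollary 3.5).

**Main proof ideas.** Normalize every layer to cost one, and follow a set of inputs through a run of layers. Either its diameter shrinks by a fixed factor, or two of its points keep almost all of their distance. In the second case each layer spends nearly its whole Frobenius norm on the direction joining these points, so it strongly contracts all other directions. Along the preserved direction, the slope of a layer has total variation at most one. The slope therefore cannot fall from one to zero and then recover.

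Together these facts force the trajectory of every input away from the two ends to approach the image of a single segment at an exponential rate (Lemma 4.2). The two ends have small diameter, and we repeat the argument on them. After $O(\log^2(\kappa/\varepsilon))$ layers only a tree of segments remains (Theorem 4.3). We cover these first layers by counting parameters. All later layers matter only through their values on the segments, where the univariate bound applies.

### 1.1 Related work and scope

The closest earlier idea is due to Golowich et al. (2018). They observe that one of the first $r$ layers must be nearly of rank one, so that the network is close to a depth-$r$ network followed by a univariate Lipschitz function. Their error decays roughly as $r^{-1/2}$. Accuracy $\varepsilon$ then requires about $(\kappa/\varepsilon)^2$ layers, and counting the parameters of that many layers gains nothing. Our argument needs only polylogarithmically many layers.

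The low-rank bias of weight decay is studied further by Timor et al. (2023), Jacot (2023), and Ongie and Parhi (2026). Other norm-based bounds, also quadratic in the gain, appear in Bartlett et al. (2017). Deng et al. (2026) give sharp covering bounds for a fixed architecture.

The deep variation cost was introduced by Parhi and Nowak (2022). Its anchored comparison inequality, which we use, is due to Jiang et al. (2026) and builds on Huster et al. (2018). Nakhleh and Nowak (2026) prove a related saturation theorem for univariate inputs. The rate $n^{-4/5}$ is classical in one dimension (Mammen & van de Geer, 1997). For shallow networks of unbounded width the rate is $n^{-(d+3)/(2d+3)}$ up to logarithms (Parhi & Nowak, 2023).

The box-crossing step in Lemma 4.2 is a standard device of hyperbolic dynamics (see Zgliczyński & Gidea, 2004). Our first lower bound places the tents of Jiang et al. (2026) in near-identity layers, in the spirit of Bartlett et al. (2018).

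The results concern function classes and say nothing about training. Skip connections that carry no cost are not covered, and our universal constants are large. The bound improves on parameter counting when the depth is large and $\sqrt{\kappa/\varepsilon}$ is small compared with $Lw^2$. For fixed $\varepsilon$ and large $L$, this means budgets $A\le L+O(\log(Lw))$.

## 2 Problem setup

**Regression model.** Let $\mathbb B^d$ be the Euclidean unit ball and $\mu$ a probability measure on it. We observe $n$ independent pairs with $X_i\sim\mu$ and $Y_i=f^\star(X_i)+\xi_i$, where $\xi_i\sim N(0,\sigma^2)$ is independent of $X_i$. The minimax risk over a class $\mathcal F$ is
$$\mathfrak R_n(\mathcal F,\mu)=\inf_{\widehat f}\sup_{f^\star\in\mathcal F}\mathbb E\|\widehat f-f^\star\|_{L^2(\mu)}^2 .$$
We call $\mu$ *$\Gamma$-regular* if, on $[0,\frac12]$, its first marginal has a density with values in $[1/\Gamma,\Gamma]$. The uniform measure is regular with $\Gamma$ depending only on $d$.

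**Layers and their cost.** A network is a composition $f=s_L\circ\cdots\circ s_1$ with $L\ge2$, input dimension $d$, output dimension one, and intermediate dimensions at most $w$. Write $\rho(u)=\max\{u,0\}$. We consider two kinds of networks.

In a *plain network*, $s_1(x)=W_1x+b_1$ and $s_t(z)=W_t\rho(z)+b_t$ for $t\ge2$. The cost of $s_t$ is $\|W_t\|_F$, and the biases are unrestricted.

In a *block network*, each layer has the form
$$s(z)=Vz+c_0+\sum_{k=1}^{w}v_k\,\rho(u_k^\top z-b_k). \tag{1}$$
Its cost is the anchored cost used by Jiang et al. (2026),
$$\sum_k\|v_k\|_1\|u_k\|_2+\|s(0)\|_1+\sum_r\|s(e_r)-s(0)\|_1. \tag{2}$$

In both cases, the *gain* of the network is the product of its layer costs.

**Deep classes.** Let $\mathcal W_{L,w}(A)$ consist of the plain networks with $\sum_t\|W_t\|_F^2\le A$, and put $\kappa=(A/L)^{L/2}$. Let $\mathcal C_{L,w}(A)$ consist of the block networks whose costs sum to at most $A$, and put $\kappa=(A/L)^L$. In both classes we also require $|f(0)|\le\kappa$.

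By AM–GM, the gain of every member is at most $\kappa$. Conversely, a plain network of depth $L$ with gain in $(0,\kappa]$ meets the budget $A$ once its layers are rescaled to equal norms.

Our upper bounds concern the class $\mathcal F_w(\kappa)$ of all networks of either kind, **of any depth**, with gain at most $\kappa$ and $|f(0)|\le\kappa$. It contains both classes above.

**Notation.** Let $H(\varepsilon)$ be the logarithm of the smallest size of an $\varepsilon$-net of $\mathcal F_w(\kappa)$ in the sup norm on $\mathbb B^d$. Let $\operatorname{fat}_\varepsilon$ denote the fat-shattering dimension at margin $\varepsilon$, with arbitrary thresholds. Put
$$P=w(w+d)\log^3(2wd),\qquad q=\frac{\sigma^2}{n},\qquad N_*=\Big(\frac{\kappa^2}{q}\Big)^{1/5},\qquad N_L=(L-1)\Big\lfloor\frac{w-1}{3}\Big\rfloor .$$
Note that $qN_*=\kappa^{2/5}q^{4/5}$. Unmarked vector norms are Euclidean. The constants $c,C>0$ are universal and may differ between occurrences.

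## 3 Main results

We first state the upper bounds, which hold at every depth. We then give lower bounds for each of their two terms, and combine the two directions.

### 3.1 Upper bounds: two layers and one curve

**Theorem 3.1 (Depth-free entropy bound).** *For all integers $d,w\ge1$ and all $\kappa,\varepsilon>0$,*
$$H(\varepsilon)\le C\Big(P+\sqrt{\kappa/\varepsilon}\Big).$$

The proof uses the width restriction only in the first $C\log^2(2+\kappa/\varepsilon)$ layers. The bound remains true if all later layers are arbitrarily wide.

**Corollary 3.2 (Risk and margins).**

*(a) If $\kappa\le\sigma$, then for every design $\mu$,*
$$\mathfrak R_n(\mathcal F_w(\kappa),\mu)\le C\big(qP+\kappa^{2/5}q^{4/5}\big).$$

*(b) Fix $\gamma,u>0$, and let $(X_i,Y_i)_{i\le n}$ be independent copies of a random pair $(X,Y)\in\mathbb B^d\times\{\pm1\}$. With probability at least $1-e^{-u}$, every $f\in\mathcal F_w(\kappa)$ satisfies*
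$$\Pr\big(Yf(X)\le0\big)\le\frac{\#\{i:Y_if(X_i)<\gamma\}}{n}+C\sqrt{\frac{P+\sqrt{\kappa/\gamma}+u}{n}} .$$

The restriction $|f(0)|\le\kappa$ is harmless in (b). A network of gain at most $\kappa$ that violates it has constant sign on $\mathbb B^d$.

### 3.2 Lower bounds: both terms are attained

**Theorem 3.3 (Two hypercubes).** *Let $w\ge4$, and let $\mathcal F$ be $\mathcal W_{L,w}(A)$ or $\mathcal C_{L,w}(A)$, with its value of $\kappa$.*

*(a) For every $d\ge1$, $\varepsilon>0$, and $\Gamma$-regular $\mu$,*
$$\operatorname{fat}_\varepsilon(\mathcal F)\ge\min\big\{N_L,\lfloor c\sqrt{\kappa/\varepsilon}\rfloor\big\},\qquad \mathfrak R_n(\mathcal F,\mu)\ge\frac{c\,q}{\Gamma^2}\min\{N_L,\lfloor N_*\rfloor\}.$$

*(b) Let $d\ge w$. If $\kappa/\varepsilon\ge2w\sqrt d$, then $\operatorname{fat}_\varepsilon(\mathcal F)\ge wd/6$. If $\kappa^2/q\ge w^3d^2$, then $\mathfrak R_n(\mathcal F,\mu)\ge c\,qwd$ for some design $\mu$.*

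### 3.3 Sharp rates in every dimension

**Corollary 3.4 (Entropy and minimax rate).** *Let $w\ge4$.*

*(a) If $\kappa/\varepsilon\ge CP^2$, then $H(\varepsilon)\asymp\sqrt{\kappa/\varepsilon}$ with universal constants.*

*(b) If $d\ge w$ and $\kappa/\varepsilon\ge4w\sqrt d$, then*
$$c\big(wd+\sqrt{\kappa/\varepsilon}\big)\le H(\varepsilon)\le C\big(wd\log^3(2wd)+\sqrt{\kappa/\varepsilon}\big).$$

*(c) Let $\mathcal F$ be $\mathcal W_{L,w}(A)$ or $\mathcal C_{L,w}(A)$. If $\kappa\le\sigma$, $\mu$ is $\Gamma$-regular, and $P\le N_*\le N_L$, then*
$$c\,\Gamma^{-2}\kappa^{2/5}q^{4/5}\le\mathfrak R_n(\mathcal F,\mu)\le C\kappa^{2/5}q^{4/5}.$$
*For $\mathcal F=\mathcal F_w(\kappa)$ the same holds without the condition $N_*\le N_L$.*

For $d=w$, part (b) exhibits a plateau. As $\kappa/\varepsilon$ grows from order $w^{3/2}$ to order $w^4$, the entropy stays at $w^2$ up to logarithms, although the number of available parameters is unlimited. Beyond that range it grows like $\sqrt{\kappa/\varepsilon}$.

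### 3.4 Depth cannot replace width

**Corollary 3.5 (Approximation).** *For $s>0$ and $d\ge1$ there are $c_{s,d},\varepsilon_{s,d}>0$ with the following property. Let $\varepsilon\le\varepsilon_{s,d}$, and suppose that every member of the unit ball of the Hölder space $C^s(\mathbb B^d)$ is within $\varepsilon$ of $\mathcal F_w(\kappa)$ in the sup norm. Then*
$$P\ge c_{s,d}\,\varepsilon^{-d/s}\qquad\text{or}\qquad\kappa\ge c_{s,d}\,\varepsilon^{1-2d/s}.$$

Suppose that $d\ge2$ and $(d+3)/2<s<2d$. Networks with one wide hidden layer then approximate this ball to every accuracy at bounded gain (Yang & Zhou, 2023). At any fixed width, the gain must instead grow polynomially in $1/\varepsilon$, regardless of depth.

## 4 Proof overview and key lemmas

### 4.1 Unit layers

For a continuous piecewise-affine function $g$ on a compact interval, let $J(g)$ be the total variation of $g'$ plus the absolute values of its two endpoint slopes. For a vector-valued path, let $\mathbf J(g)$ be the vector of these numbers.

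A *unit layer* is a map $T$ of the form (1) with $T(0)=0$ and the following properties.

- **(L1)** $T=M\circ\phi$, where $\phi$ is $1$-Lipschitz and $M$ is a matrix with $\|M\|_F\le1$.
- **(L2)** For every $z$ and all unit vectors $u,u'$, the derivative of $r\mapsto\langle u',T(z+ru)\rangle$ has total variation at most $1$.
- **(L3)** $\|\mathbf J(T\circ g)\|\le\|\mathbf J(g)\|$ for every continuous piecewise-affine path $g$.
- **(L4)** The parameters in (1) satisfy $\|V\|_F\le1$, $\|u_k\|\le1$, and $\|v_k\|\le1$.

By (L1), a unit layer is $1$-Lipschitz, so it maps the unit ball into the unit ball. We write $\Phi_{s,t}=T_t\circ\cdots\circ T_{s+1}$, with $\Phi_{t,t}$ the identity.

**Lemma 4.1 (Normalization).** *Every $f\in\mathcal F_w(\kappa)$ can be written as $f=f(0)+\kappa\langle e_1,\Phi_{0,L}\rangle$ with unit layers $T_1:\mathbb R^d\to\mathbb R^w$ and $T_t:\mathbb R^w\to\mathbb R^w$ for $t\ge2$. The depth $L$ can be taken arbitrarily large.*

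The proof is in Appendix A. The next two results use only (L1) and (L2), and their constants do not depend on any dimension.

### 4.2 Contraction or shadowing

Fix $\eta=2^{-5}$, $\tau=2^{-11}$, and $\delta=\tau^2/2$.

**Lemma 4.2 (Shadowing).** *Let $T_1,\dots,T_k$ be unit layers, $\Psi=\Phi_{0,k}$, and let $K$ have diameter at most $D$, where $D>0$. Suppose that $p,p'\in K$ satisfy $\|\Psi p-\Psi p'\|\ge(1-\delta)D$. Then for each $x\in K$, at least one of the following holds:*

1. *$\Psi x$ is within $\eta D$ of $\Psi p$ or of $\Psi p'$;*
2. *$\Psi x$ is within $8^{-k}D$ of $\Psi([p,p'])$.*

*Proof.* Replacing each $T_t$ by $z\mapsto T_t(Dz)/D$, we may assume $D=1$. Write $x_t,p_t,p_t'$ for the images of $x,p,p'$ under $\Phi_{0,t}$, and suppose that the first alternative fails. Distances do not increase along the network, so for $0\le t\le k$,
$$1-\delta\le\|p_t'-p_t\|\le1,\qquad \eta<\|x_t-p_t\|\le1,\qquad \eta<\|x_t-p_t'\|\le1 .$$
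Let $u_t$ be the unit vector in the direction of $p_t'-p_t$, and let $\Pi_t$ be the orthogonal projection onto $u_t^\perp$.

*Transverse contraction.* Let $t\ge1$, and write $T_t=M_t\circ\phi_t$ as in (L1). Then
$$1-\delta\le\big\langle M_t^\top u_t,\ \phi_t(p'_{t-1})-\phi_t(p_{t-1})\big\rangle\le\|M_t^\top u_t\| .$$
Hence $\|\Pi_tM_t\|_F^2=\|M_t\|_F^2-\|M_t^\top u_t\|^2\le2\delta=\tau^2$. For all $z,z'$, this gives
$$\|\Pi_t(T_tz-T_tz')\|\le\tau\|z-z'\|. \tag{3}$$

*The point lies between the ends.* For $t\ge1$, put $\alpha_t=\langle u_t,x_t-p_t\rangle$ and $\beta_t=\langle u_t,p_t'-x_t\rangle$. Each is at most $1$, and their sum lies in $[1-\delta,1]$. So each is at least $-\delta$.

By (3), the vectors $\Pi_t(x_t-p_t)$ and $\Pi_t(x_t-p_t')$ have norm at most $\tau$. Thus $|\alpha_t|$ and $|\beta_t|$ exceed $\eta-\tau>\eta/2>\delta$. Consequently,
$$\alpha_t>\eta/2,\qquad\beta_t>\eta/2. \tag{4}$$

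*The slope stays positive.* For $1\le t<k$, consider
$$g(r)=\langle u_{t+1},\,T_{t+1}(x_t+ru_t)\rangle,\qquad -\alpha_t\le r\le\beta_t .$$
The points $x_t-\alpha_tu_t$ and $x_t+\beta_tu_t$ are within $\tau$ of $p_t$ and $p_t'$, respectively. Therefore $g(\beta_t)-g(-\alpha_t)\ge1-\delta-2\tau$, and
$$\int_{-\alpha_t}^{\beta_t}(1-g')\le3\tau .$$
The integrand is nonnegative because $g$ is $1$-Lipschitz. By (4), the intervals $(-\alpha_t,-\eta/4)$ and $(\eta/4,\beta_t)$ both have length greater than $\eta/4=16\tau$. So each contains a point where $g'\ge3/4$. A slope below $1/4$ between these two points would give $g'$ a total variation greater than $1$, contradicting (L2). Hence
$$g'\ge1/4\quad\text{almost everywhere on }[-\eta/4,\eta/4]. \tag{5}$$

*Crossing smaller boxes.* Define
$$Q_t(r)=\big\{z:\ |\langle u_t,z-x_t\rangle|\le r,\ \ \|\Pi_t(z-x_t)\|\le r/8\big\}.$$
Say that a path *crosses* $Q_t(r)$ if it has a subpath inside $Q_t(r)$ that joins the two faces $\langle u_t,z-x_t\rangle=\pm r$.

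The path $T_1([p,p'])$ crosses $Q_1(\eta/4)$. Indeed, its endpoints lie beyond the two faces by (4). Every point of $[p,p']$ is within $1$ of $x$, so (3) bounds the transverse component along the path by $\tau\le\eta/32$.

Suppose now that a path crosses $Q_t(r)$, where $r\le\eta/4$ and $1\le t<k$. The crossing subpath has endpoints $z_\pm=x_t\pm ru_t+y_\pm$ with $\|y_\pm\|\le r/8$. By (5),
$$\pm\langle u_{t+1},T_{t+1}z_\pm-x_{t+1}\rangle\ge\frac r4-\frac r8=\frac r8 .$$
Every point $z$ of the subpath is within $2r$ of $x_t$, so (3) gives
$$\|\Pi_{t+1}(T_{t+1}z-x_{t+1})\|\le2\tau r\le r/64 .$$
By the intermediate value theorem, the image of the path crosses $Q_{t+1}(r/8)$.

By induction, $\Psi([p,p'])$ crosses $Q_k(8^{1-k}\eta/4)$. Every point of this box is within $8^{-k}$ of $x_k$. ∎

### 4.3 A one-dimensional skeleton

**Theorem 4.3 (Skeleton).** *For $0<\theta\le\frac12$ there is an integer $L_0\le C\log^2(1/\theta)$ with the following property. For all unit layers $T_1,\dots,T_{L_0}$, there are depths $t_i\le L_0$ and segments $S_i$, possibly single points, in the unit ball at depth $t_i$, such that:*

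1. *there are at most $5\theta^{-1/4}$ segments, and their lengths satisfy $\sum_i\sqrt{|S_i|}\le3$;*
2. *every point of $\Phi_{0,L_0}(\mathbb B^d)$ is within $\theta$ of $\bigcup_i\Phi_{t_i,L_0}(S_i)$.*

*Proof.* Put $k=\lceil\log_8(2/\theta)\rceil$, $G=\lceil\delta^{-1}\log(2/\theta)\rceil$, and $L_0=kG$. At the depths $0,k,\dots,Gk$ we maintain a list of *pieces* $(K,D)$. Here $K$ is a nonempty subset of the unit ball with diameter at most $D$. The initial list is $(\mathbb B^d,2)$. Let $\Psi$ denote the composition of the next $k$ layers, and treat each piece by the first rule that applies.

- *Stop.* If $D\le\theta$, record one point of $K$ as a segment and delete the piece.
- *Contract.* If $\operatorname{diam}\Psi(K)\le(1-\delta)D$, replace the piece by $(\Psi(K),(1-\delta)D)$.
- *Split.* Otherwise choose $p,p'\in K$ as in Lemma 4.2, and record $[p,p']$. Replace the piece by the two parts of $\Psi(K)$ that lie within $\eta D$ of $\Psi p$ and of $\Psi p'$. Give each the diameter bound $2\eta D=D/16$.

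After $G$ stages, every remaining piece has $D\le2(1-\delta)^G\le\theta$. So all pieces stop by depth $L_0$.

Follow the trajectory of an input $x$. It stays in some piece until that piece stops, or until a split leaves it outside both new pieces. In the first case it is within $\theta$ of the recorded point. In the second case, Lemma 4.2 puts it within $8^{-k}D\le\theta$ of the image of the recorded segment. Later layers do not increase this distance, which proves property 2.

Define the generation of a piece as the number of splits in its history. Pieces of generation $j$ record at most $2^j$ segments, each of length at most $2\cdot16^{-j}$. Hence
$$\sum_i\sqrt{|S_i|}\le\sum_{j\ge0}2^j\sqrt2\,4^{-j}<3 .$$
A piece of generation $j$ can split only if $2\cdot16^{-j}>\theta$, that is, if $2^j<(2/\theta)^{1/4}$. The number of recorded segments is therefore at most $4(2/\theta)^{1/4}\le5\theta^{-1/4}$. ∎

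### 4.4 Covers and hypercubes

By (L3), the remainder of the network restricted to a segment $S_i$ is a univariate function with $J\le2$. Its entropy at scale $\theta$ is of order $\sqrt{|S_i|/\theta}$, apart from the cost of one function value. Theorem 4.3 makes these contributions summable to $O(\theta^{-1/2})$. The segments depend only on the first $L_0$ layers, whose parameters account for the term $P$. Appendix B gives the details.

For the lower bound, we perturb the identity by $N$ disjoint tents of slope $1/N$ and height of order $N^{-2}$. Each tent multiplies the gain by $1+O(1/N)$, in whichever layer it is placed. Thus $N$ independent bits can be spread over the depth at constant total gain. Appendix C gives this construction and the one for the term $wd$.

## 5 Discussion

Under a bound on the gain, width and depth play different roles. The multivariate part of the computation is determined, to accuracy $\varepsilon$, by the first $O(\log^2(\kappa/\varepsilon))$ layers, and it is limited by their width. The remaining layers act on a one-dimensional set, however many they are. In particular, unbounded depth at fixed width $w\ge4$ gives entropy exponent $1/2$, while unbounded width with one hidden layer gives $2d/(d+3)$. These exponents agree only for $d=1$.

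Three questions remain. First, the functions in Theorem 3.3(a) have range of order $\kappa$. We have not shown that $\sqrt{\kappa/\varepsilon}$ is optimal under a much smaller output bound, or for margin classification with a fixed threshold. Second, the power of the logarithm in $P$ is not determined, nor is the best form of this term when $w$ is much larger than $d$. Third, residual layers with a free identity map violate (L1), so they require a different analysis.

## A Normalization of the layers

We use two facts from Jiang et al. (2026, Lemmas 4.3, F.1, and F.2). They are stated there for continuous piecewise-affine paths on $[0,2]$, and extend to other intervals by rescaling.

- **(F1)** The seminorm $J$ vanishes on constants and satisfies $J(\max\{g,h\})\le J(g)+J(h)$. In particular, $J(\rho\circ g)\le J(g)$.
- **(F2)** A block $s$ whose cost (2) is at most $a$ is $a$-Lipschitz and satisfies $\|\mathbf J(s\circ g)\|\le a\|\mathbf J(g)\|$.

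**Proof of Lemma 4.1.** We first show that if a layer $s$ has cost at most $a>0$, then $(s-s(0))/a$ is a unit layer.

*Plain layers.* Let $s(z)=W\rho(z)+b$. For (L1), take $M=W/a$ and $\phi=\rho$. The total variation in (L2) is at most
$$a^{-1}\sum_k|(W^\top u')_k|\,|\langle u,e_k\rangle|\le a^{-1}\|W^\top u'\|\le1 .$$
By (F1) and Cauchy–Schwarz, the $j$-th output satisfies $J(s_j\circ g)\le\|W_{j\cdot}\|\,\|\mathbf J(g)\|$. Summing the squares gives (L3). For (L4), take $V=0$, $u_k=e_k$, and $v_k=We_k/a$.

The affine first layer is handled in the same way, with $\phi$ the identity, $V=W_1/a$, and no atoms. Its total variation in (L2) is zero.

*Block layers.* The cost (2) is the sum of the costs $\pi_j$ of the scalar outputs $s_j$. By (F2), $s_j$ is $\pi_j$-Lipschitz. Put
$$M=\operatorname{diag}\big(\sqrt{\pi_j/a}\big),\qquad\phi_j=\frac{s_j-s_j(0)}{\sqrt{a\pi_j}},$$
with $\phi_j=0$ when $\pi_j=0$. Both $\|M\|_F^2$ and $\operatorname{Lip}(\phi)^2$ are at most $\sum_j\pi_j/a\le1$, which proves (L1). The total variation in (L2) is at most $a^{-1}\sum_k\|v_k\|\|u_k\|\le1$. Property (L3) is (F2).

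For (L4), absorb constant atoms into $c_0$, and rescale the others so that $\|u_k\|=1$. Then $\|v_k\|\le a$. Let $\Delta$ be the matrix with columns $s(e_r)-s(0)$. Let $y_k$ be the vector with entries $\rho(u_{kr}-b_k)-\rho(-b_k)$, so that $\|y_k\|\le1$. Evaluating (1) at $0$ and $e_r$ gives $V=\Delta-\sum_kv_ky_k^\top$. Hence $\|V\|_F$ is at most the cost (2), and so at most $a$.

*Composition.* Choose positive numbers $a_t$, each at least the cost of $s_t$, whose product is exactly $\kappa$. Let $\lambda_t=a_1\cdots a_t$ and $z_t=s_t\circ\cdots\circ s_1(0)$, with $\lambda_0=1$ and $z_0=0$. Define
$$T_t(z)=\frac{s_t(z_{t-1}+\lambda_{t-1}z)-z_t}{\lambda_t}.$$
Properties (L1)–(L4) are preserved when $T$ is replaced by $z\mapsto(T(y+\lambda z)-T(y))/\lambda$ with $\lambda>0$. So each $T_t$ is a unit layer, and $f=f(0)+\kappa\,T_L\circ\cdots\circ T_1$.

Finally, pad all intermediate spaces and the output with zero coordinates up to dimension $w$. Appending copies of the unit layer $z\mapsto\langle e_1,z\rangle e_1$ increases the depth without changing $f$. ∎

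In particular, every $f\in\mathcal F_w(\kappa)$ is $\kappa$-Lipschitz and bounded by $2\kappa$ on $\mathbb B^d$.

## B Proof of the upper bounds

### B.1 Two elementary covers

**Lemma B.1 (Layers).** *For $0<\xi\le1$, the unit layers $\mathbb R^m\to\mathbb R^w$ can be partitioned into at most $(25w/\xi)^{3w(m+w)}$ classes, so that two layers in the same class differ by at most $\xi$ on the unit ball.*

*Proof.* Write $T(z)=Vz+\sum_kv_k\big(\rho(u_k^\top z-b_k)-\rho(-b_k)\big)$. On the unit ball, clipping $b_k$ to $[-1,1]$ does not change $T$. By (L4), each of $V,u_k,v_k,b_k$ then lies in a Euclidean unit ball. The dimensions of these balls sum to at most $3w(m+w)$.

Partition each ball into sets of diameter at most $\xi'=\xi/(5w)$. In dimension $r$ this takes at most $(5/\xi')^r$ sets. If all parameters of two layers fall in the same sets, the layers differ by at most $\xi'+4w\xi'\le\xi$ on the unit ball. ∎

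**Lemma B.2 (Segments).** *Let $0<\theta\le\frac12$ and $\ell\ge0$. The continuous piecewise-affine functions $g:[0,\ell]\to[-1,1]$ with $J(g)\le2$ have a sup-norm $\theta$-cover of log-cardinality at most $C(\sqrt{\ell/\theta}+\log(1/\theta))$.*

*Proof.* Specify $g(0)$ to accuracy $\theta/2$. If $\ell>0$, the function $h(r)=(g(\ell r)-g(0))/\ell$ on $[0,1]$ satisfies $h(0)=0$ and $J(h)\le2$. It is therefore a difference of two convex functions whose values and slopes are bounded by a universal constant.

Such convex functions have sup-norm entropy at most $C\xi^{-1/2}$ at each scale $\xi>0$ (Guntuboyina & Sen, 2013, Theorem 3.2). Covering both convex parts at scale $\xi=\theta/(4\ell)$ proves the claim. ∎

### B.2 Proof of Theorem 3.1

If $\varepsilon\ge2\kappa$, the zero function is an $\varepsilon$-net. Otherwise put $\theta=\varepsilon/(9\kappa)$, and take $L_0$ from Theorem 4.3. For each $f$, fix a representation from Lemma 4.1 with depth $L\ge L_0$, and write $F_t=\langle e_1,\Phi_{t,L}\rangle$. Each $F_t$ is $1$-Lipschitz and vanishes at $0$, and $f=f(0)+\kappa F_0$.

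*The first layers.* Apply Lemma B.1 with $\xi=\theta/L_0$. Put two networks in the same group if their layers lie in the same class at every depth $t\le L_0$. The logarithm of the number of groups is at most
$$3L_0w(w+d+w)\log(25wL_0/\theta)\le Cw(w+d)\log^3(2w/\theta).$$
In each group fix one representative, with partial compositions $\overline\Phi_{s,t}$ and skeleton $(S_i,t_i)_i$. Unit layers are $1$-Lipschitz and preserve the unit ball. Replacing them one at a time shows that every member of the group satisfies
$$\|\Phi_{t,L_0}z-\overline\Phi_{t,L_0}z\|\le\theta\qquad(t\le L_0,\ \|z\|\le1). \tag{6}$$

*Reduction to the skeleton.* For each $x\in\mathbb B^d$, Theorem 4.3 gives an index $i$ and a point $z\in S_i$ with
$$\|\overline\Phi_{0,L_0}x-\overline\Phi_{t_i,L_0}z\|\le\theta .$$
This choice depends only on $x$ and the group. Using (6) twice, every member of the group satisfies
$$|F_0(x)-F_{t_i}(z)|\le\|\Phi_{0,L_0}x-\Phi_{t_i,L_0}z\|\le3\theta. \tag{7}$$

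*The remaining layers.* A nondegenerate segment parameterized at unit speed has $\|\mathbf J\|=2$. By (L3), the restriction of $F_{t_i}$ to $S_i$ has $J\le2$, and its values lie in $[-1,1]$. Assign to this restriction an element of the cover in Lemma B.2. By Theorem 4.3, the logarithm of the number of possible assignments within one group is at most
$$C\sum_i\Big(\sqrt{|S_i|/\theta}+\log(1/\theta)\Big)\le C\theta^{-1/2}+C\theta^{-1/4}\log(1/\theta)\le C\theta^{-1/2}.$$
Also partition the range $[-\kappa,\kappa]$ of $f(0)$ into intervals of length at most $\theta\kappa$.

Suppose that two networks have the same group, the same assignments, and the same interval. By (7), they differ everywhere by at most $(3\theta+2\theta+3\theta+\theta)\kappa=\varepsilon$. Choosing one network for each combination that occurs gives
$$H(\varepsilon)\le C\theta^{-1/2}+Cw(w+d)\log^3(2w/\theta).$$

*Removing the scale from the logarithm.* If $1/\theta\le(2wd)^6$, the second term is at most $CP$. Otherwise $w(w+d)\le\theta^{-1/3}$ and $2w\le1/\theta$. The second term is then at most $C\theta^{-1/3}\log^3(1/\theta)\le C\theta^{-1/2}$. ∎

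### B.3 Proof of Corollary 3.2

*Item (a).* Let $\mathcal G$ be a finite class, and suppose that $f^\star$ and all members of $\mathcal G$ are bounded by $B$. By Jiang et al. (2026, Lemma G.1), least squares over $\mathcal G$ has risk at most
$$C\min_{g\in\mathcal G}\|g-f^\star\|^2_{L^2(\mu)}+C\,\frac{(\sigma^2+B^2)\log(2|\mathcal G|)}{n}.$$
Apply this to a smallest $\varepsilon$-net, with $B=2\kappa\le2\sigma$. The risk is at most $C\varepsilon^2+Cq(P+\sqrt{\kappa/\varepsilon})$. Now take $\varepsilon=\kappa^{1/5}q^{2/5}$.

*Item (b).* The ramp loss $\min\{1,\rho(1-yf(x)/\gamma)\}$ lies between the indicators of $yf(x)\le0$ and of $yf(x)<\gamma$. The class of these losses is $[0,1]$-valued, and its sup-norm entropy at scale $r$ is at most $H(\gamma r)$. By Dudley's inequality, its Rademacher complexity is at most
$$\frac{C}{\sqrt n}\int_0^1\sqrt{H(\gamma r)}\,dr\le C\sqrt{\frac{P+\sqrt{\kappa/\gamma}}{n}} .$$
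With probability at least $1-e^{-u}$, the expected loss exceeds the empirical loss by at most twice this complexity plus $\sqrt{u/(2n)}$, uniformly over the class. This follows from symmetrization and the bounded-differences inequality, as in Koltchinskii and Panchenko (2002). ∎

### B.4 Proof of Corollary 3.5

Under the hypothesis, an $\varepsilon$-net of $\mathcal F_w(\kappa)$ is a $2\varepsilon$-cover of the Hölder ball. For small $\varepsilon$, every such cover has log-cardinality at least $c_{s,d}\varepsilon^{-d/s}$ (Kolmogorov & Tikhomirov, 1959). One of the two terms in Theorem 3.1 must therefore be of at least this order. ∎

## C Proof of the lower bounds

We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Suppose that $\mathcal F$ contains $f_0+\sum_{j\le N}\omega_j\varphi_j$ for all $\omega\in\{0,1\}^N$. Suppose also that the $\varphi_j$ are orthogonal in $L^2(\mu)$, with $v\le\|\varphi_j\|^2_{L^2(\mu)}\le q$. Sample laws that differ in one bit then have Kullback–Leibler divergence at most $\frac12$, and
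$$\mathfrak R_n(\mathcal F,\mu)\ge cNv. \tag{8}$$

### C.1 Proof of Theorem 3.3(a)

Fix an integer $1\le N\le N_L$. Put $h=1/(2N)$ and $I_j=[(j-1)h,jh]$ for $j\le N$, and define
$$\psi_j(u)=\frac1N\Big(\rho\big(u-(j-1)h\big)-2\rho\big(u-(j-\tfrac12)h\big)+\rho(u-jh)\Big).$$
This tent is supported on $I_j\subset[0,\frac12]$. It has height $1/(4N^2)$, and $\int\psi_j^2=1/(96N^5)$. We claim that for $0<\lambda\le e^{-5}\kappa$, the class $\mathcal F$ contains all functions
$$f_\omega(x)=\lambda\Big(x_1+\sum_j\omega_j\psi_j(x_1)\Big),\qquad\omega\in\{0,1\}^N .$$
Note that $f_\omega(0)=0$.

*Factorization.* Partition $\{1,\dots,N\}$ into sets $E_1,\dots,E_{L-1}$, possibly empty, of size at most $\lfloor(w-1)/3\rfloor$. Put $g_t(u)=u+\sum_{j\in E_t}\omega_j\psi_j(u)$. Each $g_t$ is nondecreasing and maps every $I_j$ onto itself. It is the identity outside $\bigcup_{j\in E_t}I_j$. Hence
$$f_\omega(x)=\lambda\,g_{L-1}\circ\cdots\circ g_1(x_1).$$

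*Plain networks.* All intermediate values lie in $[-1,1]$, where $u=\rho(u+1)-1$. On this interval, $g_t(u)=-1+\sum_kc_{tk}\rho(u-b_{tk})$ with at most $w$ terms and $\sum_k|c_{tk}|\le1+4|E_t|/N$.

Give neuron $k$ of hidden layer $t$ the input weight $\sqrt{|c_{tk}|}$ and the output weight $\operatorname{sgn}(c_{tk})\sqrt{|c_{tk}|}$. The matrix between two consecutive hidden layers is then the outer product of an input vector and an output vector. So the gain is
$$\lambda\prod_t\sum_k|c_{tk}|\le e^4\lambda\le\kappa .$$
Rescaling the layers to equal norms gives $f_\omega\in\mathcal W_{L,w}(A)$.

*Block networks.* Let $E_L=\emptyset$, let $g_L$ be the identity, and put $\chi_t=1+5|E_t|/N$. Define $\lambda_0=1$ and $\lambda_t=\lambda_{t-1}A/(L\chi_t)$. Take the blocks
$$s_t(u)=\lambda_t\,g_t(u/\lambda_{t-1}),$$
with $s_1$ applied to $x_1$.

The atoms of $g_t$ have total weight at most $4|E_t|/N$. Also $g_t(0)=0$ and $\operatorname{Lip}(g_t)\le1+|E_t|/N$. Thus $s_t$ has cost at most $\chi_t\lambda_t/\lambda_{t-1}=A/L$. The composition equals $(\lambda_L/\lambda)f_\omega$, and $\lambda_L\ge e^{-5}\kappa\ge\lambda$. Scaling down the last block gives $f_\omega\in\mathcal C_{L,w}(A)$.

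*Shattering and testing.* With $\lambda=e^{-5}\kappa$, the points $(j-\frac12)he_1$ are shattered at margin $e^{-5}\kappa/(8N^2)$. This proves the first inequality.

For the second inequality we may assume $N_*\ge1$. Take $N=\min\{N_L,\lfloor N_*\rfloor\}$ and $\lambda=e^{-5}\sqrt{qN^5/\Gamma}\le e^{-5}\kappa$. The functions $\varphi_j(x)=\lambda\psi_j(x_1)$ are orthogonal, and their squared norms lie between $cq/\Gamma^2$ and $q$. Now apply (8). ∎

### C.2 Proof of Theorem 3.3(b)

Let $m=\lfloor w/2\rfloor$. Consider the $N=m(d-m)\ge wd/6$ points
$$x^{ij}=-\frac{e_i+e_{m+j}}{\sqrt2},\qquad i\le m,\quad j\le d-m .$$
For a binary array $\omega=(\omega_{ij})$, define
$$f_\omega(x)=\lambda\sum_{i=1}^m\rho\Big(-\sqrt2\Big(x_i+\sum_j\omega_{ij}x_{m+j}\Big)-1\Big).$$
Then $f_\omega(x^{ij})=\lambda\omega_{ij}$, and $f_\omega$ vanishes at $0$ and at every $e_r$. Its cost (2) as one block, and its gain as a plain network with one hidden layer, are both at most $\lambda m\sqrt{2d}\le\lambda w\sqrt d$.

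Let $0<\lambda\le\kappa/(w\sqrt d)$. Since $f_\omega\ge0$, scalar layers of weight one extend the plain network to depth $L$ at the same gain. For the block network, multiply the block by $(A/L)^{-(L-1)}$ and append $L-1$ blocks $u\mapsto(A/L)u$. In both cases $f_\omega\in\mathcal F$.

With $\lambda=\kappa/(w\sqrt d)$, the $N$ points are shattered at margin $\kappa/(2w\sqrt d)$. If $\kappa^2/q\ge w^3d^2$, we may instead take $\lambda=\sqrt{qN}$. Let $\mu$ be uniform on the $N$ points. Then (8) applies with $v=q$, and gives risk at least $cqwd$. ∎

### C.3 Proof of Corollary 3.4

Functions that realize different patterns at margin $2\varepsilon$ are at sup distance at least $4\varepsilon$. Hence $H(\varepsilon)\ge\operatorname{fat}_{2\varepsilon}(\mathcal F_w(\kappa))\log2$. The class $\mathcal F_w(\kappa)$ contains the classes of Theorem 3.3 at every depth, so $N_L$ may be taken arbitrarily large. Items (a) and (b) now follow from Theorems 3.1 and 3.3.

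In item (c), the condition $P\le N_*$ bounds the right side of Corollary 3.2(a) by $CqN_*$. Since $1\le N_*\le N_L$, Theorem 3.3(a) gives the lower bound $c\Gamma^{-2}qN_*$. For $\mathcal F_w(\kappa)$, apply this lower bound at a depth with $N_L\ge N_*$. ∎
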